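# On the tightness of the BPT bound for classical codes on bounded-degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors in dimension and distance, which classical codes can be local on a given graph $G$ of bounded degree. Let $\operatorname{frag}_d(G)$ be the least number of edges whose removal leaves components of at most $d$ vertices. The argument of Bravyi, Poulin and Terhal (BPT) shows that a local code of distance greater than $d$ has dimension $O(\operatorname{frag}_d(G))$. We prove the converse for every such $G$ and every $d$: there is a binary linear code with one bit per vertex, checks of bounded diameter, dimension $\Omega(\operatorname{frag}_d(G))$ and distance $\Omega(d)$. The constants depend only on the degree bound. In particular, every bounded-degree $\alpha$-expander carries an $[n,\Omega(\alpha n),\Omega(n)]$ code, which completes a partial converse of Baspin. The proof is probabilistic and does not give explicit codes.

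**Contents.** 1 Introduction · 2 Graph-theoretic results · 3 Random codes on networks · 4 Converse with several bits per vertex · 5 Converse with one bit per vertex

## 1 Introduction

An $[n,k,d]$ code is a $k$-dimensional subspace of $\mathbb F_2^n$ whose nonzero vectors have weight at least $d$. It is specified by linear equations, called checks. Let $G=(V,E)$ be a graph on $n$ vertices with degrees at most $\Delta$, where $\Delta\ge2$. A code $\mathcal C\subset\mathbb F_2^V$ has *range* $R$ on $G$ if it can be specified by checks whose supports have diameter at most $R$ in $G$. We write $\partial U$ for the set of edges with exactly one end in $U$. The graph is an *$\alpha$-expander* if $|\partial U|\ge\alpha|U|$ whenever $|U|\le n/2$.

Bravyi, Poulin and Terhal [1] proved that codes of bounded range on a $D$-dimensional grid obey $kd^{1/D}\in O(n)$. Their argument cuts the grid into small pieces, and it extends to other graphs [2, 3]. For an integer $d\ge1$, define

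$$\operatorname{frag}_d(G)=\min\{|F| : F\subset E,\ \text{every component of } G-F \text{ has at most } d \text{ vertices}\}.$$

**Proposition 1 (BPT bound).** *A code of range $R$ on $G$ with distance greater than $d$ has dimension at most $2\Delta^{R+1}\operatorname{frag}_d(G)$.*

*Proof.* Take an optimal $F$, and let $A$ be the set of vertices within distance $R$ of an end of an edge of $F$. A check meeting two components of $G-F$ is supported in $A$. So if a codeword vanishes on $A$, its restriction to each component is a codeword of weight at most $d$, and hence is zero. Thus $k\le|A|\le2\Delta^{R+1}|F|$. ∎

Baspin [2] used this argument to show that the connectivity graph of an $[n,k,d]$ code contains $\tilde\Omega(k/n)$-expanders of size $\Omega(d)$. In the other direction, he built $[\Theta(n),\Omega(\alpha^2n/\log n),\Omega(\alpha^2n/\log n)]$ codes on bounded-degree $\alpha$-expanders.

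This suggests asking about each graph individually. Is a cheap partition the *only* thing that can keep a graph from carrying a code with given parameters? We show that it is, up to constant factors.

**Theorem 2.** *For every $\Delta$ there are $R$ and $c>0$ with the following property. For every graph $G$ of maximum degree at most $\Delta$ and every $d\ge1$, there is a code $\mathcal C\subset\mathbb F_2^V$ of range $R$ with dimension at least $c\operatorname{frag}_d(G)$ and distance at least $cd$.*

The range cannot be taken to be 1. On a triangle-free graph this would allow only checks of weight at most two, which force $kd\le n$. Nearest-neighbour checks do suffice if each vertex may hold a constant number of bits (Theorem 14).

A family of graphs is *hyperfinite* if for every $\epsilon>0$ there is a $d$ such that $\operatorname{frag}_d(G)\le\epsilon|V(G)|$ throughout the family.

**Corollary 3.** *For graphs of maximum degree at most $\Delta$, with constants depending only on $\Delta$:*

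1. *Every $\alpha$-expander on $n\ge2$ vertices carries an $[n,\Omega(\alpha n),\Omega(n)]$ code of bounded range.*
2. *A family of graphs carries codes of bounded range, with rate bounded away from zero and unbounded distance, if and only if it is not hyperfinite.*

*Proof.* Summing $|\partial U|\ge\alpha|U|$ over the components of $G-F$ gives $\operatorname{frag}_{\lfloor n/2\rfloor}(G)\ge\alpha n/2$. Both items now follow from Theorem 2 and Proposition 1. ∎

The parameters in the first item are those that [2, Section 5] identifies as necessary to saturate its bound. The closest earlier work is as follows.

1. On grids, Yoshida [4] approached the BPT bound as the alphabet size grows. Baspin [2] attained it with bits, by routing the checks of a good LDPC code through the grid.

2. Baspin and Williamson [5] used routing with constant congestion to obtain subsystem codes with $k,d\in\Omega(\alpha n/\operatorname{polylog}n)$ on $\alpha$-expanders. Their routing also applies to classical codes, with the same loss in $k$. They ask for optimal subsystem codes on more general graphs.

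3. Han, Yildiz and Hassibi [6] determine the best distance for a prescribed support pattern of the parity-check matrix. Their field grows with $n$. Here the pattern must be found, and the field is $\mathbb F_2$.

We do not embed a code chosen in advance. We place random checks on a network extracted from $G$, and the difficulty is to do so with an alphabet independent of $n$ and $d$. Section 2 locates the vertices that will carry information, and then simplifies the graph until the number of relevant cuts is only exponential in their size. Section 3 chooses the checks, with a bias that cancels the contribution of codewords that are invisible at those vertices. Sections 4 and 5 return to $G$. Borrowed techniques are credited where they are used.

### 1.1 Open Questions

1. Can the codes of Theorem 2 be made explicit and efficiently decodable? Our constants are also very large.
2. Is there a graph invariant that plays the role of $\operatorname{frag}_d$ for stabilizer codes? We prove nothing about quantum codes here.

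## 2 Graph-theoretic results

We start with a standard way to cut a graph into connected pieces. For a function $w$ on vertices, $w(U)$ denotes its sum over $U$.

**Lemma 4.** *Let $G$ be connected, and let $w:V\to[0,a]$ satisfy $w(V)\ge m>0$. Then $V$ can be partitioned into connected sets of weight between $m$ and $(\Delta+1)m+a$.*

*Proof.* Root a spanning tree, and repeatedly detach the subtree of a deepest vertex whose subtree has weight at least $m$. Each such subtree has weight at most $\Delta m+a$. Any remainder has weight less than $m$, and we merge it with an adjacent part. ∎

### 2.1 Partitioning into well-linked cells

The edges of an optimal partition cannot be concentrated in a small set with small boundary. Exchange arguments of this kind are familiar from routing [7]. We also need to relate these edges to the volume of the graph, which we do by spreading them along a flow.

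**Proposition 5.** *Let $G$ be connected, with $K=\operatorname{frag}_d(G)\ge1$, and put $M=2\Delta+1$. Then $V$ can be partitioned into at least $2K/M$ connected sets, called cells, with the following property. For every $U\subset V$, if the cells contained in $U$ have total size at most $d/2$, then there are at most $(3+8M)|\partial U|$ of them.*

*Proof.* Let $F$ be optimal, and let $\sigma(v)$ count the edges of $F$ at $v$. If $|U|\le d$, we may remove from $F$ its edges inside $U$ and add $\partial U$, and the components still have at most $d$ vertices. So $F$ has at most $|\partial U\setminus F|$ edges inside $U$, and $\sigma(U)\le2|\partial U|$.

Consider flows $\theta(u,v)=-\theta(v,u)\in[-1,1]$ on the edges, and put

$$\mu(u)=\sigma(u)-\sum_{v\sim u}\theta(u,v).$$

Choose $\theta$ to minimize $\sum_u\mu(u)^2$. Then $\theta(u,v)=1$ on every edge with $\mu(u)>\mu(v)$. Summing $\mu$ over the set where it is largest, and over the set where it is smallest, shows that $0\le\mu\le\Delta$. Also $\mu(V)=2K$, and $\mu(U)\le3|\partial U|$ whenever $|U|\le d$.

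We claim that for all $Y\subset U\subset V$ with $|Y|\le d/2$,

$$\mu(U)\le3|\partial U|+8\mu(U\setminus Y).\tag{1}$$

We may assume $|U|>d$. Let $\rho$ be the $(d+1)$-th largest value of $\mu$ on $U$, counted with multiplicity. Put $U_1=\{u\in U:\mu(u)>\rho\}$ and $U_2=U\setminus U_1$, so that $|U_1|\le d$. At least $d+1-|Y|\ge|Y|$ vertices of $U\setminus Y$ have $\mu\ge\rho$. Hence

$$\mu(U_2)\le\mu(U\setminus Y)+\rho|Y|\le2\mu(U\setminus Y).$$

Every edge from $U_1$ to $U_2$ carries one unit into $U_2$. Writing $e(\cdot,\cdot)$ for the number of edges between two sets, we get $\mu(U_2)\ge e(U_1,U_2)-e(U_2,V\setminus U)$. Therefore $|\partial U_1|\le|\partial U|+\mu(U_2)$, and

$$\mu(U)\le3|\partial U_1|+\mu(U_2)\le3|\partial U|+4\mu(U_2).$$

This proves (1).

Lemma 4 gives cells of $\mu$-weight in $[1,M]$, and there are at least $2K/M$ of them. Given $U$ as in the statement, let $Y$ be the union of the cells contained in $U$. Their number is at most $\mu(U)$. Every cell meeting $U\setminus Y$ contains an edge of $\partial U$, so $\mu(U\setminus Y)\le M|\partial U|$. Now apply (1). ∎

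### 2.2 Reducing a network without changing its cuts

**Definition 6.** A *network* is a finite multigraph $H$, with loops allowed, whose vertices are *terminals* of degree 1 and *inner vertices* of degree 4. Let $S$ be the set of terminals. For $T\subset S$, put

$$\lambda(T)=\min\{|\partial X| : X\subset V(H),\ X\cap S=T\}.$$

A set $X$ is a *minimum cut* if $|\partial X|=\lambda(X\cap S)$. The network is *reduced* if every set $W$ of inner vertices satisfies

$$|W|\le(|\partial W|/2)^4.\tag{2}$$

In particular, every component of a reduced network contains a terminal.

A *pairing* at an inner vertex $v$ divides its four half-edges into two pairs. To *split* $v$ along a pairing, delete $v$ and glue the paired half-edges, discarding any closed curve that meets no vertex. This cannot increase $\lambda$. The pairing is *safe* if the function $\lambda$ is unchanged.

The next proof uses a tensor rank argument, in the spirit of the cut-covering lemma of Kratsch and Wahlström [8]. We need splitting rather than contraction, because a split vertex can be simulated by equality checks. Chekuri and Chuzhoy [9] give a related reduction for treewidth, with a polylogarithmic loss.

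**Lemma 7.** *In a network with $w$ terminals, at most $(w/2)^4$ inner vertices have two or more unsafe pairings.*

*Proof.* **Step 1: an unsafe pairing gives two minimum cuts.** Suppose that splitting $v$ gives a network $H'$ with a partition $V(H')=A\sqcup B$ such that $|\partial_{H'}A|<\lambda_H(A\cap S)$.

Put $v$ back on the cheaper side. If $v$ has a loop, this costs nothing. Otherwise, let $v$ have $j$ edges to $A$. Its edges then contribute $\min(j,4-j)$ to the cut. This equals the contribution of the two glued edges, unless one pair leads to $A$ and the other to $B$.

We must therefore be in this last case, and

$$|\partial_HA|=|\partial_H(A\cup v)|=|\partial_{H'}A|+2<\lambda_H(A\cap S)+2.$$

Every $X$ satisfies $|\partial X|\equiv|X\cap S|\pmod 2$. So $A$ and $A\cup v$ are minimum cuts of $H$. So is $B\cup v$, the complement of $A$.

**Step 2: a generic matrix.** Let $P$ be a real matrix with one column per edge and two rows per inner vertex. Its entries are algebraically independent where the edge meets the vertex, and zero elsewhere.

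Let $X$ be a minimum cut. We claim that the rows of the inner vertices of $X$, restricted to the edges with both ends in $X$, are linearly independent. A set $W\subset X$ of inner vertices meets $2|W|+|\partial W|/2$ edges. At most $|\partial W|/2$ of these leave $X$, since otherwise $X\setminus W$ would have smaller boundary. Hall's theorem therefore matches the rows to distinct edges inside $X$, and the corresponding minor is nonzero.

Taking $X=V(H)$ shows that $\dim\ker P=w/2$.

**Step 3: the rank bound.** Let $Z$ be the set of vertices to be counted. For $v\in Z$, Step 1 gives partitions $(A_1,B_1)$ and $(A_2,B_2)$ from two different pairings.

For each $X\in\{A_1,B_1,A_2,B_2\}$, Step 2 gives a vector $y_X$, supported on the edges inside $X\cup v$, such that $Py_X$ is the indicator of the first row of $v$. The two equations at $v$ force $y_X$ to be nonzero on both edges from $v$ to $X$. It vanishes on the other two edges at $v$.

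Let $z_{v,1},\dots,z_{v,4}\in\ker P$ be the differences $y_X-y_{X'}$ with $X\in\{A_1,B_1\}$ and $X'\in\{A_2,B_2\}$. Each is nonzero on some edge at $v$, since the pairings differ. Any vertex $u\ne v$ lies outside $X\cup X'$ for one of the four choices, and that difference vanishes on all edges at $u$.

Choose a linear form $\ell_v$ that depends only on the edges at $v$ and is nonzero on all four $z_{v,i}$. The matrix

$$\Big(\ell_u^{\otimes4}(z_{v,1}\otimes\dots\otimes z_{v,4})\Big)_{u,v\in Z}$$

is diagonal, with nonzero diagonal entries. Its rank is at most $\dim(\ker P)^{\otimes4}=(w/2)^4$. ∎

**Proposition 8.** *Every network can be turned into a reduced network by safe splittings.*

*Proof.* Split along safe pairings for as long as possible, and suppose that some $W$ then violates (2). Form a network $H_W$ from the edges meeting $W$, replacing the outer end of each edge of $\partial W$ by a new terminal. By Lemma 7, some pairing at a vertex of $W$ is safe in $H_W$.

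Once the sides of all vertices outside $W$ are fixed, the least possible number of cut edges meeting $W$ is a value of $\lambda_{H_W}$. The pairing is therefore safe in the whole network, a contradiction. ∎

### 2.3 Counting regions

In this subsection $H$ is a reduced network. A *region* is a set $X\subset V(H)$ such that $H[X]$ is connected and every component of $H-X$ contains a terminal.

**Proposition 9.** *There is an absolute constant $C_0$ such that, for every terminal $o$ and every $m$, at most $C_0^m$ regions $X\ni o$ satisfy $|\partial X|+|X\cap S|\le m$.*

Exponential bounds on the number of minimal cutsets are known for uniformly transient graphs [10]. They were extended to isoperimetric dimension greater than one in 2026, by a random contraction argument described in [11].

We need a version in which $X$ may absorb an unspecified set of terminals, where (2) does not apply, so we give a full proof. It identifies $X$ by membership queries, using the $p$-energy interpolation that Herbster and Lever [12] employ in online learning.

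Fix $p=5/4$. For $f:V(H)\to\mathbb R$ and an edge $uv$, write $|\nabla f|=|f(u)-f(v)|$. Put $\mathcal E(f)=\sum_e|\nabla f|^p$.

**Lemma 10.** *If $h\ge0$ vanishes on $S$, then $\max h\le9\,\mathcal E(h)^{1/p}$.*

*Proof.* Put $W_\tau=\{h>\tau\}$ and $J_i=\{\tau\ge0:16^i\le|W_\tau|<16^{i+1}\}$. For $\tau\in J_i$, inequality (2) gives $|\partial W_\tau|\ge2^{i+1}$. The sets $W_\tau$ are nested, so these boundaries together contain at most $4\cdot16^{i+1}$ edges.

An edge lies in $\partial W_\tau$ for a set of $\tau$ of length $|\nabla h|$. By Hölder's inequality,

$$2^{i+1}|J_i|\le2^{(4i+6)/5}\,\mathcal E(h)^{1/p}.$$

Finally, $\max h=\sum_{i\ge0}|J_i|$ and $\sum_{i\ge0}2^{(1-i)/5}<9$. ∎

**Lemma 11.** *There is an absolute constant $c_0>0$ with the following property. Let $\Pi\supset S$, and let $f:V(H)\to[0,1]$ minimize $\mathcal E$ among real functions with the same values on $\Pi$. If $g=f$ on $\Pi$ and $\max|g-f|\ge1/2$, then $\mathcal E(g)\ge\mathcal E(f)+c_0$.*

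*Proof.* Put $h=g-f$. Replacing $f,g$ by $1-f,1-g$ if necessary, assume $\max h\ge1/2$. On each edge put $a=|\nabla f|+|\nabla h|$, and ignore the edges with $a=0$.

The first variation of $\mathcal E$ at $f$ vanishes in every direction supported outside $\Pi$. The second derivative of $|z|^p$ is at least $p(p-1)a^{p-2}$ for $0<|z|\le a$. Taylor's formula therefore gives

$$\mathcal E(g)-\mathcal E(f)\ge\tfrac5{32}\Theta,\qquad\text{where }\Theta=\sum_e|\nabla h|^2a^{p-2}.$$

It remains to bound $\Theta$ from below. For $\tau\ge0$, let $W_\tau=\{h>\tau\}$ and let $E_\tau$ be the set of edges meeting $W_\tau$. Put

$$A(\tau)=\sum_{E_\tau}a^p,\qquad B(\tau)=\sum_{\partial W_\tau}|\nabla f|^{p-1},\qquad y(\tau)=\int_\tau^\infty B.$$

Varying $f$ in the direction $f\mathbf 1_{W_\tau}$, as in Caccioppoli's inequality, shows that the edges inside $W_\tau$ contribute at most $B(\tau)$ to $\mathcal E(f)$. So do the edges of $\partial W_\tau$, since $|\nabla f|\le1$. By considering which of $|\nabla f|$ and $|\nabla h|$ is larger, we also have $a^p\le4|\nabla f|^p+4|\nabla h|^2a^{p-2}$. Hence

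$$A(\tau)\le8B(\tau)+4\Theta.\tag{3}$$

By Cauchy–Schwarz,

$$y(\tau)\le\sum_{E_\tau}a^{p-1}|\nabla h|\le\sqrt{A(\tau)\Theta}.\tag{4}$$

For $\tau\le1/4$, Lemma 10 applied to $(h-\tau)_+$ gives $A(\tau)\ge\kappa:=36^{-p}$.

Suppose $\Theta\le\kappa/8$. On $[0,1/4]$, inequality (3) then gives $\kappa\le A\le16B$, so $y(1/8)\ge\kappa/128$. By (4), $y^2\le16\Theta B=-16\Theta y'$ almost everywhere on this interval. Integrating $(1/y)'\ge1/(16\Theta)$ over $[0,1/8]$ yields

$$\frac{128}\kappa\ge\frac1{y(1/8)}\ge\frac1{128\,\Theta}.$$

Thus $\Theta\ge2^{-14}\kappa$ in all cases. ∎

*Proof of Proposition 9.* We describe a deterministic procedure that identifies $X$. It keeps a set $Z$ of vertices whose membership in $X$ is known, starting from $Z=\{o\}$.

Let $f$ minimize $\mathcal E$ subject to $f=\mathbf 1_X$ on $Z$ and $f=0$ on $S\setminus Z$. The minimizer is unique by strict convexity, and takes values in $[0,1]$ by truncation. Comparing with the indicator of $X\setminus(S\setminus Z)$ shows that $\mathcal E(f)\le m$.

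Put $Y=\{f>1/2\}$. While some edge of $\partial Y$ has an end outside $Z$, take the first such edge in a fixed order. Query both ends, add them to $Z$, and recompute $f$ and $Y$. Each step is of one of three types.

1. A new terminal of $X$ is found. The energy drops by at most 1 per such terminal, because resetting these terminals to 0 makes the new $f$ admissible for the old problem.
2. No such terminal is found, and $X$ agrees with $Y$ on both ends. The energy does not drop. The edge lies in $\partial X$ and is never selected again.
3. No such terminal is found, and $X$ disagrees with $Y$ at an end. The value of $f$ there moves by at least $1/2$. By Lemma 11, with $\Pi$ the union of $S$ and the old $Z$, the energy rises by at least $c_0$.

There are at most $m$ steps of the first two types, and the total drop in energy is at most $m$. So there are at most $2m/c_0$ steps of the third type.

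When the procedure stops, $\partial Y\subset\partial X$. Then $\mathbf 1_Y$ is constant on $X$ and on each component of $H-X$. It equals 1 at $o$ and 0 at every terminal outside $X$, so $Y=X$. Each step has at most four outcomes, and we may take $C_0=4^{1+2/c_0}$. ∎

## 3 Random codes on networks

Let $H$ be a network with $N$ inner vertices. Fix $s\ge1$, and put $q=2^s$. Equip $\Sigma=\mathbb F_2^{2s}$ with a symplectic form, and fix a subspace $\Sigma_0$ of dimension $s+1$. For each inner vertex $v$, choose a Lagrangian subspace $L_v=L_v^\perp\subset\Sigma^4$, with coordinates indexed by the half-edges at $v$.

For $x\in\Sigma^{E(H)}$, let $x_v$ denote the symbols at the vertex $v$. We call $x$ a *word* if $x_v\in L_v$ for every inner vertex $v$ and $x_t\in\Sigma_0$ for every terminal $t$. Its *trace* is $(x_t)_{t\in S}$. Let $\Lambda$ be the space of traces, and let $\mathcal N$ be the space of words with zero trace.

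We use Lagrangians because they guarantee a large space of traces, however large $\mathcal N$ is.

**Lemma 12.** *For every choice of the $L_v$, we have $\dim\Lambda\ge|S|$.*

*Proof.* Label all half-edges independently by elements of $\Sigma$. This gives a symplectic space of dimension $2s(4N+|S|)$. The labellings that agree on the two halves of every edge form a Lagrangian $\mathcal D$, since the characteristic is 2.

The subspace $L=\bigoplus_vL_v$ has dimension $4sN$, and $L^\perp=L\oplus\Sigma^S$. From $\mathcal D\cap L^\perp=(\mathcal D+L)^\perp$ we get

$$\dim(\mathcal D\cap L^\perp)=s|S|+\dim(\mathcal D\cap L).$$

The projection of $\mathcal D\cap L^\perp$ to $\Sigma^S$ has kernel $\mathcal D\cap L$, so its image has dimension $s|S|$. Requiring $x_t\in\Sigma_0$ costs at most $s-1$ dimensions per terminal. ∎

Choosing the $L_v$ at random gives the linear system underlying a random stabilizer tensor network. The expansion of its moments as an Ising model comes from [13, 14].

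A plain first moment bound would count each trace $|\mathcal N|$ times, and $|\mathcal N|$ can be exponential in $N$. We therefore weight the distribution by $|\mathcal N|$. This produces a ratio of partition functions, to which Peierls' argument applies.

**Proposition 13.** *For every $\beta\ge1$ there is an $s$ with the following property. Let $H$ be reduced. Let $\mathcal L$ be a family of subsets of $S$, closed under taking subsets, such that $|T|\le\beta\lambda(T)$ for all $T\in\mathcal L$. Then the $L_v$ and a set $S_0\subset S$ can be chosen so that:*

1. *the traces vanishing on $S_0$ form a space of dimension at least $|S|/2$;*
2. *no nonzero trace vanishing on $S_0$ has its support in $\mathcal L$.*

*Proof.* First choose the $L_v$ uniformly and independently. The symplectic group is transitive on nonzero vectors, so a fixed nonzero $z\in\Sigma^4$ lies in $L_v$ with probability $(q^4-1)/(q^8-1)$. With $\gamma=q^4/(q^4+1)$, every $z$ therefore satisfies

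$$\Pr[z\in L_v]=\gamma\big(\mathbf 1_{z=0}+q^{-4}\big).$$

Multiplying over the inner vertices gives, for any fixed $x$,

$$\Pr[x_v\in L_v\text{ for all inner }v]=\gamma^N\sum_Wq^{-4|W|}.\tag{5}$$

Here $W$ ranges over the sets of inner vertices that contain every inner $v$ with $x_v\ne0$.

Let $e(W)$ be the number of edges inside $W$. There are $q^{2e(W)}=q^{4|W|-|\partial W|}$ labellings supported on these edges. Summing (5) over the labellings that vanish at all terminals gives

$$\mathbb E|\mathcal N|=\gamma^N\sum_{W\subset V(H)\setminus S}q^{-|\partial W|}.\tag{6}$$

**Circuits.** Call $T$ a *circuit* if it is an inclusion-minimal support of a nonzero trace. Fix a nonempty $T\in\mathcal L$. Let $n_T$ count the words whose trace has support $T$, and for which $T$ lies in one component of the subgraph of nonzero edges.

The restriction of a word to one component of that subgraph is again a word. So if $T$ is a circuit, every word whose trace has support $T$ is counted. These words include a coset of $\mathcal N$, and thus

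$$n_T\ge|\mathcal N|\cdot\mathbf 1_{T\text{ is a circuit}}.\tag{7}$$

We bound $\mathbb E\,n_T$ using (5). For a given $W$, the relevant labellings are supported on the edges inside $U=W\cup T$. There are none unless $T$ lies in one component of $H[U]$ and the edge at each terminal of $T$ lies inside $U$. Call such a set $U$ *admissible*.

No edge joins two terminals of $T$, since that pair would belong to $\mathcal L$ and have $\lambda=0$. So an admissible $U$ satisfies $4|W|=2e(W)+|T|+|\partial U|$. It supports at most $q^{2e(W)}(2q)^{|T|}$ relevant labellings. Hence

$$\mathbb E\,n_T\le\gamma^N2^{|T|}\sum_{U\text{ admissible}}q^{-|\partial U|}.\tag{8}$$

**The Peierls step.** Let $U$ be admissible, and let $U_0$ be the component of $H[U]$ containing $T$. Let $X$ be the union of $U_0$ with all terminal-free components of $H-U_0$. Each of these is adjacent to $U_0$, because $H$ has no terminal-free component. So $X$ is a region, $X\cap S=T$, and $\partial X\subset\partial U$.

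The symmetric difference $U\triangle X$ contains no terminal and has boundary $\partial U\setminus\partial X$. The map $U\mapsto(X,U\triangle X)$ is injective. By (6) and (8),

$$\frac{\mathbb E\,n_T}{\mathbb E|\mathcal N|}\le2^{|T|}\sum_{\substack{X\text{ a region}\\X\cap S=T}}q^{-|\partial X|}.\tag{9}$$

**Changing the distribution.** Let $\Pr^*$ have density $|\mathcal N|/\mathbb E|\mathcal N|$ with respect to the uniform choice. By (7), the right side of (9) bounds $\Pr^*[T\text{ is a circuit}]$.

Let $S_0$ be the union of the circuits that belong to $\mathcal L$. A region in (9) with $|\partial X|=b$ has $1\le|T|\le\beta b$. Proposition 9 therefore gives, for each terminal $o$,

$${\Pr}^*[o\in S_0]\le\sum_{b\ge1}\big(C_0^{1+\beta}\,2^{\beta-s}\big)^b\le\frac1{2(s+1)},$$

provided $s$ is large enough in terms of $\beta$.

Fix an outcome with $|S_0|\le|S|/(2s+2)$. Vanishing on $S_0$ costs at most $(s+1)|S_0|\le|S|/2$ dimensions, so Lemma 12 gives the first claim. If a nonzero trace has support in $\mathcal L$, that support contains a circuit in $\mathcal L$ and therefore meets $S_0$. This gives the second claim. ∎

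## 4 Converse with several bits per vertex

A *nearest-neighbour code* with $r$ bits per vertex is a subspace of $(\mathbb F_2^r)^V$ specified by checks that each involve one vertex or two adjacent vertices.

**Theorem 14.** *For every $\Delta$ there is an $r$ with the following property. For every graph $G$ of maximum degree at most $\Delta$ and every $d\ge1$, there is a nearest-neighbour code with $r$ bits per vertex and dimension at least $\operatorname{frag}_d(G)/(\Delta+1)$, in which every nonzero codeword is nonzero on more than $d/2$ vertices.*

*Proof.* The quantity $\operatorname{frag}_d$ is additive over components, so we may assume that $G$ is connected and $K=\operatorname{frag}_d(G)\ge1$. Take the cells of Proposition 5, and choose a root in each.

**The network.** Build a network $H_0$ as follows.

1. Replace each vertex $v$ by a cycle with one vertex for each edge at $v$, and one additional vertex if $v$ is a root. Cycles of length 1 and 2 are allowed.
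2. For each edge of $G$, join its two cycle vertices by two parallel edges.
3. Attach two terminals to the additional vertex of each root. We say that the cell *owns* these terminals.

The *gadget* of $v$ is its cycle together with any attached terminals. Let $\mathcal L$ consist of the sets $T\subset S$ such that the cells owning a terminal of $T$ have total size at most $d/2$. This family is closed under taking subsets.

**Its cuts.** Let $T\in\mathcal L$, and let $X\subset V(H_0)$ satisfy $X\cap S=T$. Let $U\subset V$ consist of the vertices whose gadgets lie in $X$.

If $uv$ is an edge with $u\in U$ and $v\notin U$, then either its two copies lie in $\partial X$, or the gadget of $v$ contains an edge of $\partial X$. Hence $|\partial U|\le\Delta|\partial X|$.

Each cell contained in $U$ owns a terminal of $T$. By Proposition 5, there are at most $(3+8M)\Delta|\partial X|$ such cells. For any other cell owning a terminal of $T$, the union of its gadgets is connected and meets both $X$ and its complement. There are at most $|\partial X|$ of these cells. Thus

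$$|T|\le\beta\lambda(T),\qquad\text{where }\beta=2+2\Delta(3+8M).$$

By Proposition 8, safe splittings turn $H_0$ into a reduced network $H$ with the same $\lambda$. Apply Proposition 13 to $H$. The resulting $s$ depends only on $\Delta$.

**The code.** Each vertex of $G$ stores a symbol of $\Sigma$ for every half-edge at a vertex of its gadget. It also stores a *register* of two further symbols. This takes at most $r=2s(4\Delta+8)$ bits, and unused bits are set to zero. We impose the following checks.

1. The two halves of each edge of $H_0$ carry the same symbol.
2. At each vertex that was split, paired half-edges carry the same symbol.
3. At each inner vertex $v$ that survives in $H$, the symbols lie in $L_v$.
4. Terminal symbols lie in $\Sigma_0$, and those of $S_0$ vanish.
5. The register of a root equals its two terminal symbols, and adjacent vertices of the same cell have equal registers.

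All these checks are nearest-neighbour. The traces of their solutions are exactly the traces on $H$ that vanish on $S_0$.

The solutions with zero trace form a subspace. Choose an information set for it, that is, a set of bits on which it projects bijectively, and add checks setting those bits to zero. Each trace now comes from exactly one codeword. The dimension is therefore at least $|S|/2\ge2K/M\ge K/(\Delta+1)$.

A nonzero codeword has a nonzero trace, whose support is not in $\mathcal L$. Its registers are then nonzero on cells of total size greater than $d/2$. ∎

A nearest-neighbour code is locally embeddable, in the sense of [2, Section 5], in every space in which $G$ is. So any space that embeds a bounded-degree $\alpha$-expander on $n$ vertices also embeds a $[\Theta(n),\Omega(\alpha n),\Omega(n)]$ code.

## 5 Converse with one bit per vertex

To reach one bit per vertex, we group vertices into blocks and store only the data on edges between blocks. There may be too many such edges, so we first thin them out. The tool is the theorem of Marcus, Spielman and Srivastava.

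**Theorem 15 ([15, Corollary 1.5]).** *Let $u_i$ be finitely many vectors with $\sum_iu_iu_i^*=I$ and $\|u_i\|^2\le\delta$. For every integer $\ell\ge1$, they can be partitioned into $\ell$ classes such that the sum of $u_iu_i^*$ over each class has norm at most $(\ell^{-1/2}+\delta^{1/2})^2$.*

The following lemma is a variant of its usual application to graph sparsification.

**Lemma 16.** *Let $G'$ be a connected loopless multigraph of maximum degree at most $D$, and let $\ell\ge1$ be an integer. There is a set $E^*$ of edges such that*

$$|E^*\cap\partial U|\ge\frac{|\partial U|}{2\ell}\qquad\text{for every vertex set }U,$$

*and $E^*$ can be oriented with all out-degrees at most $2D/\ell+36\ell^3$.*

*Proof.* Write the Laplacian as $\mathsf L=\sum_eb_eb_e^{\mathsf T}$, where $b_e$ is the signed incidence vector of $e$. Work in the orthogonal complement of the constants, and put $u_e=\mathsf L^{-1/2}b_e$. Then $\sum_eu_eu_e^{\mathsf T}=I$, and in particular $\|u_e\|\le1$.

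Let $\delta=1/(36\ell^3)$, and call $e$ *heavy* if $\|u_e\|^2>\delta$. Replace each heavy $u_e$ by $1/\delta$ copies of $\sqrt\delta\,u_e$, and apply Theorem 15. Every class has sum at most $(\frac1\ell+\frac1{2\ell^2})I$. The sums add up to $I$, so the first lies between $\frac1{2\ell}I$ and $\frac2\ell I$.

Let $E^*$ consist of all heavy edges and the non-heavy edges of the first class. Evaluating the lower bound at $\mathsf L^{1/2}\mathbf 1_U$ gives the cut inequality. Evaluating the upper bound with $U$ a single vertex shows that each vertex meets at most $2D/\ell$ non-heavy edges of $E^*$. Orient these arbitrarily.

For any $U$, the vectors $u_e$ of the edges inside $U$ span a space of dimension at most $|U|$. Their squared norms therefore sum to at most $|U|$, and at most $|U|/\delta$ of these edges are heavy. By Hall's theorem, the heavy edges can be oriented with out-degrees at most $1/\delta$. ∎

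*Proof of Theorem 2.* Take $r$ from Theorem 14, and set

$$\ell=8r\Delta(\Delta+2),\qquad m=144r\ell^3,\qquad m'=(\Delta+2)m,\qquad D=\Delta m'.$$

These depend only on $\Delta$, and they satisfy

$$2r\,(2D/\ell+36\ell^3)=m.\tag{10}$$

If $d<2m'^2$, the whole space $\mathbb F_2^V$ works for a suitable $c$, since $n\ge2\operatorname{frag}_d(G)/\Delta$. So let $d\ge2m'^2$. Treating components separately, we may assume that $G$ is connected and $n>d$. Put $d'=\lfloor d/m'\rfloor\ge2m'$.

**Thinning the graph.** By Lemma 4, partition $V$ into connected *blocks* of size between $m$ and $m'$. Contract the blocks, delete the loops, and apply Lemma 16. Let $\Gamma\subset G$ consist of $E^*$ and all edges inside blocks. We claim that

$$\operatorname{frag}_d(G)\le2\ell D\operatorname{frag}_{d'}(\Gamma).\tag{11}$$

Let $F$ be optimal for $\Gamma$ and $d'$. Choose a representative in each block, and group the blocks by the component of $\Gamma-F$ containing their representatives. Each group has at most $d'$ blocks, and so at most $d$ vertices.

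An edge of $E^*$ between different groups either lies in $F$ or meets a block containing an edge of $F$. There are at most $D|F|$ such edges. Summing the cut inequality of Lemma 16 over the groups proves (11).

**The code.** Let $\mathcal C_0$ be the code of Theorem 14 for $\Gamma$ and $d'$. For $x\in\mathcal C_0$ and an oriented edge $e=uv\in E^*$, put $y_e=(x_u,x_v)\in\mathbb F_2^{2r}$.

Store $y_e$ in the block containing the tail of $e$, using one vertex for each bit. By (10) there is enough room. Set the remaining bits to zero, and let $\mathcal C\subset\mathbb F_2^V$ be the image of $\mathcal C_0$.

**Range.** For each block $B$, require that the values $y_e$ on the edges of $E^*$ meeting $B$ come from some codeword $x^B\in\mathcal C_0$. This is a linear condition on bits stored in $B$ and its neighbouring blocks, a set of diameter at most $R=3m'$.

Together with the checks on unused bits, these conditions specify $\mathcal C$. To see this, let $x$ equal $x^B$ on each block $B$. Then $x$ satisfies the checks inside blocks. On an edge $e=uv\in E^*$ we have $(x_u,x_v)=y_e$, which satisfies the checks on $e$. Hence $x\in\mathcal C_0$, and its image is $y$.

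**Distance.** Suppose that $x\in\mathcal C_0$ is nonzero on a block $B$, but $y_e=0$ for every $e\in E^*$ meeting $B$. Then the restriction of $x$ to $B$ is a nonzero codeword on at most $m'\le d'/2$ vertices, which is impossible.

A nonzero $x$ is nonzero on more than $d'/(2m')$ blocks. Each of them meets an edge with $y_e\ne0$, and each edge meets two blocks. The image of $x$ therefore has weight greater than

$$\frac{d'}{4m'}\ge\frac d{8m'^2}.$$

**Dimension.** In particular, the map $x\mapsto y$ is injective. By Theorem 14 and (11),

$$\dim\mathcal C=\dim\mathcal C_0\ge\frac{\operatorname{frag}_d(G)}{2\ell D(\Delta+1)}.\qquad∎$$
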